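# A SHORT PROOF OF SPARSITY FOR THE HEAT EQUATION WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsity theorem of Casas and Tröltzsch for the linear heat equation with box constraints and the mixed constraint $u\le u_d+y$ is reconsidered, under their assumption that the lower control bound is a feasible control. Lagrange multipliers, bounded uniformly in the sparse parameter, are obtained from a single penalized problem whose exactness follows from one pointwise inequality. No dual problem and no passage to a limit are needed. An example shows that two assertions of the theorem are false as printed. They are proved on the set where the optimal state satisfies $u_d+\bar y>0$, and in a corrected form on the whole space-time cylinder. All other assertions are proved as stated.

*Mathematics Subject Classification.* 49K20, 49N10.

*Key words and phrases.* Heat equation, sparse control, mixed control-state constraints, bounded Lagrange multipliers, exact penalty.

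## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $T>0$, $Q=\Omega\times(0,T)$, and $\Sigma=\partial\Omega\times(0,T)$. This note concerns the problem

$$\min\ \iint_Q\Big(\frac12|y-y_Q|^2+\frac\nu2|u|^2+\kappa|u|\Big)\,dx\,dt,\tag{1.1}$$

where the state $y$ and the control $u\in L^2(Q)$ are coupled by

$$\partial_ty-\Delta y=u\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=0\ \text{ in }\Omega,\tag{1.2}$$

and are restricted by

$$u_a\le u\le u_b,\qquad u\le u_d+y\qquad\text{a.e. in }Q.\tag{1.3}$$

The constants satisfy $\nu,\kappa,u_d>0$ and $u_a<0<u_b\le\infty$. The target $y_Q$ belongs to $L^q(Q)$ with $q>N/2+1$ and $q\ge2$. We may take $q<\infty$.

Let $\bar u$ be the optimal control, $\bar y$ its state, $\bar\psi$ the adjoint state, and $\bar\lambda$ the subgradient of the $L^1$-norm in the optimality system. Assuming that the constant control $u_a$ is feasible, Casas and Tröltzsch [5, Theorems 3.4 and 3.8] assert the following.

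- (a) The two upper constraints have multipliers in $L^\infty(Q)$, bounded independently of $\kappa$.
- (b) $\bar u(x,t)=0$ implies $\bar\psi(x,t)\le\kappa$.
- (c) For large $\kappa$, $\bar u(x,t)=0$ is equivalent to $|\bar\psi(x,t)|\le\kappa$.
- (d) For large $\kappa$, $\bar u$ vanishes identically.
- (e) $|\bar\psi(x,t)|\le\kappa$ implies $\bar u(x,t)=0$.
- (f) $\bar\lambda$ is the pointwise projection of $-\bar\psi/\kappa$ onto $[-1,1]$.

We prove (a)–(d) as stated, with an explicit bound in (a) and the exact threshold in (d). **Assertions (e) and (f) are false in this generality**, see Example 4.1. The reason is that $u_d+\bar y$ can become negative, which forces $\bar u<0$. We prove (e) wherever $u_d+\bar y\ge0$ and (f) wherever $u_d+\bar y>0$, together with corrected forms of both that hold in all of $Q$. In particular, (e) and (f) are true as printed if $\kappa$ is large or if $|u_a|T\le u_d$.

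The difficulty lies in (a), because the positive cone of $L^2(Q)$ has no interior points. In [5], the problem is linearized and a strong duality theorem for linear programs is proved. The dual problem is then solved with the help of a monotone iteration and a bootstrap argument, and a pointwise minimum principle leads to sparsity. The linear programming approach was used earlier by Bergounioux and Tröltzsch [1, 2] for bottleneck problems. A second approach starts from multipliers in $L^\infty(Q)^*$ and uses the Yosida–Hewitt theorem under a structural condition on almost active sets, see [12] and, for sparse control, [6].

Our proof replaces the mixed constraint by the penalty

$$\iint_Q m\,(u-y-u_d)_+\,dx\,dt,\qquad m(t)=Le^{T-t},$$

with an explicit constant $L$. The penalty is continuous on $L^2(Q)$, so the ordinary sum rule for subdifferentials applies. It yields a function $\mu$ with $0\le\mu\le m$ that equals $m$ wherever the constraint is violated. The comparison principle shows that $\mu<m$ wherever the control exceeds $u_a$. Where the control equals $u_a$, the constraint holds by assumption. Hence the constraint is never violated, and $\mu$ is the desired multiplier.

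Several ingredients are known. Exact penalties go back at least to Zangwill [15]. Bonnans and Tiba [3] already derived optimality conditions for a parabolic bottleneck problem by an adapted penalization technique. Dolgopolik [8] deduces exactness of integral penalties from regularity of multipliers, which is the reverse of the implication used here. Our weight $m$ solves the same equation as the majorant of the multipliers in [5, proof of Theorem 4.7]; the point of this note is to put that majorant into the functional from the start. The pointwise discussion of sparsity and the threshold for $\kappa$ follow the pattern of [4, 13].

The same argument gives bounded multipliers for four-sided constraints, provided that each constant control bound satisfies the opposite mixed constraint. This is shown in Section 5. Four-sided constraints were out of reach of the duality method in [5].

## 2. The reduced problem

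### 2.1. Notation and standard facts

We write $(\cdot,\cdot)$ for the inner product of $L^2(Q)$, $\|\cdot\|_r$ for the norm of $L^r(Q)$, and $z_\pm=\max\{\pm z,0\}$. Pointwise relations are understood almost everywhere.

Let $S:L^2(Q)\to L^2(Q)$ be the bounded linear operator that maps $u$ to the weak solution of (1.2). For $g\in L^2(Q)$, the function $\psi=S^*g$ solves $-\partial_t\psi-\Delta\psi=g$, $\partial_n\psi=0$, $\psi(\cdot,T)=0$. We use three properties of these operators, cf. [10, Chapter III] and [14].

- **(S1)** If $g\ge0$, then $Sg\ge0$ and $S^*g\ge0$.
- **(S2)** There is a constant $c_q$ such that $\|Sg\|_\infty+\|S^*g\|_\infty\le c_q\|g\|_q$ for all $g\in L^q(Q)$.
- **(S3)** If $g$ depends only on $t$, then $Sg=\int_0^tg(s)\,ds$ and $S^*g=\int_t^Tg(s)\,ds$.

From convex analysis we need only the sum and chain rules [9, Chapter I, Propositions 5.6 and 5.7], in the following form.

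- **(C)** Let $U\subset L^2(Q)$ be nonempty, closed and convex. Let $g_1,\dots,g_k:L^2(Q)\to\mathbb R$ be convex and continuous, and let $A_1,\dots,A_k$ be bounded linear operators in $L^2(Q)$. If $\hat u$ minimizes $\sum_ig_i(A_iu)$ on $U$, then there are $\xi_i\in\partial g_i(A_i\hat u)$ with $(\sum_iA_i^*\xi_i,\,u-\hat u)\ge0$ for all $u\in U$.

For $j(u)=\|u\|_1$, the relation $\lambda\in\partial j(u)$ means that $|\lambda|\le1$ and $\lambda=\operatorname{sign}u$ where $u\ne0$. Likewise, for a bounded weight $m>0$, each subgradient $\mu$ of $z\mapsto(m,z_+)$ at $z$ satisfies

$$0\le\mu\le m,\qquad\mu=m\ \text{ where }z>0,\qquad\mu=0\ \text{ where }z<0.\tag{2.1}$$

### 2.2. The optimal control

Put

$$U=\{u\in L^2(Q):u_a\le u\le u_b\},\qquad C=\{u\in U:u\le u_d+Su\}.$$

Then (1.1)–(1.3) becomes

$$\min_{u\in C}\ f(u):=\frac12\|Su-y_Q\|_2^2+\frac\nu2\|u\|_2^2+\kappa\|u\|_1.\tag{P}$$

The set $C$ is closed, convex and contains $0$, while $f$ is continuous, strictly convex and coercive. Thus (P) has a unique solution $\bar u$, and we set $\bar y=S\bar u$. By (S2), the number

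$$K:=\|S^*y_Q\|_\infty$$

is finite.

**Lemma 2.1.** *We have $\|\bar u\|_2\le2\nu^{-1}|Q|^{1/2}(K-\kappa)_+$. In particular, $\bar u=0$ if $\kappa\ge K$.*

*Proof.* Since $0\in C$,

$$0\ge f(\bar u)-f(0)\ge\frac\nu2\|\bar u\|_2^2+\kappa\|\bar u\|_1-(S^*y_Q,\bar u)\ge\frac\nu2\|\bar u\|_2^2-(K-\kappa)_+\|\bar u\|_1 .$$

Now use $\|\bar u\|_1\le|Q|^{1/2}\|\bar u\|_2$. ∎

## 3. Lagrange multipliers and sparsity

### 3.1. Existence of bounded multipliers

The following hypothesis is Assumption 3.2 of [5].

**Assumption 3.1.** The constant control $u_a$ is feasible, that is, $u_a\le u_d+Su_a$.

**Theorem 3.2 (Bounded multipliers).** *Under Assumption 3.1, there are $\bar\lambda\in\partial j(\bar u)$ and nonnegative $\bar\mu_1,\bar\mu_2\in L^\infty(Q)$ such that, with $\bar\psi=S^*(\bar y-y_Q-\bar\mu_2)$,*

$$\bar\psi+\nu\bar u+\kappa\bar\lambda+\bar\mu_1+\bar\mu_2\ge0,\quad\text{with equality where }\bar u>u_a,\tag{3.1}$$

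$$\bar\mu_1=0\ \text{ where }\bar u<u_b,\qquad\bar\mu_2=0\ \text{ where }\bar u<u_d+\bar y.\tag{3.2}$$

*They can be chosen such that, for every $\kappa>0$,*

$$\bar\mu_1+\bar\mu_2\le M:=\big(1+2K+|u_a|(\nu+T^2/2)\big)e^T.\tag{3.3}$$

Relation (3.1) is the pointwise form of the variational inequality

$$(\bar\psi+\nu\bar u+\kappa\bar\lambda+\bar\mu_1+\bar\mu_2,\,u-\bar u)\ge0\qquad\forall u\in L^2(Q),\ u\ge u_a.$$

Hence (3.1)–(3.2) is the optimality system (3.5)–(3.6) of [5]. If $u_b=\infty$, then (3.2) gives $\bar\mu_1=0$.

*Proof.* (i) *The penalized problem.* Define

$$L=1+K+\kappa+|u_a|(\nu+T^2/2),\qquad m(t)=Le^{T-t}.\tag{3.4}$$

By (S3), we have $m=L+S^*m$. The functional

$$F(u)=f(u)+\big(m,(u-Su-u_d)_+\big)$$

is continuous, convex and coercive, so it has a minimizer $\hat u$ on $U$. By (C), there are $\lambda\in\partial j(\hat u)$ and a function $\mu$ satisfying (2.1) for $z=\hat u-S\hat u-u_d$ such that

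$$(p+\mu,\,u-\hat u)\ge0\quad\forall u\in U,\qquad\text{where}\quad p:=S^*(S\hat u-y_Q-\mu)+\nu\hat u+\kappa\lambda .$$

Since $U$ is a box, this means

$$p+\mu\le0\ \text{ where }\hat u>u_a,\qquad p+\mu\ge0\ \text{ where }\hat u<u_b.\tag{3.5}$$

(ii) *The penalty is exact.* From $\hat u\ge u_a$, (S1) and (S3), we get $S^*S\hat u\ge u_a(T^2-t^2)/2\ge u_aT^2/2$. Together with $\mu\le m$ and $\lambda\ge-1$, this gives

$$p\ \ge\ \frac{u_aT^2}2-K-S^*m+\nu u_a-\kappa\ =\ 1-L-S^*m\ =\ 1-m.\tag{3.6}$$

Where $\hat u>u_a$, (3.5) and (3.6) yield $\mu\le-p<m$, so $\hat u\le u_d+S\hat u$ by (2.1). Where $\hat u=u_a$, Assumption 3.1 and (S1) yield $\hat u\le u_d+Su_a\le u_d+S\hat u$. Therefore $\hat u\in C$. Since $F=f$ on $C\subset U$, it follows that $\hat u=\bar u$.

(iii) *The multipliers.* Set

$$\bar\lambda=\lambda,\qquad\bar\mu_2=\mu,\qquad\bar\mu_1=(p+\mu)_-.$$

The left-hand side of (3.1) is then $(p+\mu)_+$, so (3.1) and (3.2) follow from (3.5) and (2.1). By (3.6),

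$$\bar\mu_1+\bar\mu_2=\max\{\mu,-p\}\le m.$$

If $\kappa\le K$, then $m\le M$. If $\kappa>K$, then $\bar u=\bar y=0$ by Lemma 2.1, and both multipliers vanish by (3.2). This proves (3.3). ∎

**Remark 3.3.** In [5], the subgradient is fixed before the multipliers, as any $\bar\lambda\in\partial j(\bar u)$ with $(S^*(\bar y-y_Q)+\nu\bar u+\kappa\bar\lambda,\,u-\bar u)\ge0$ for all $u\in C$. Every such choice is admissible here too. Indeed, $\bar u$ remains the unique solution of (P) when $\kappa\|u\|_1$ is replaced by $\kappa(\bar\lambda,u)$, and the proof applies with this replacement and $\lambda=\bar\lambda$.

### 3.2. The sparsity theorem

Let $\mathbb P(s)=\max\{-1,\min\{1,s\}\}$ and

$$Q_+=\{(x,t)\in Q:\ u_d+\bar y(x,t)>0\}.$$

**Theorem 3.4 (Sparsity).** *Let Assumption 3.1 hold. Let $\bar\lambda\in\partial j(\bar u)$ and nonnegative $\bar\mu_1,\bar\mu_2\in L^\infty(Q)$ satisfy (3.1)–(3.2); such functions exist by Theorem 3.2.*

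*(i) Almost everywhere in $Q$,*

$$\bar u=0\iff|\bar\psi+\bar\mu_2|\le\kappa,\tag{3.7}$$

$$\bar u=0\ \Longrightarrow\ \bar\psi\le\kappa,\qquad\qquad|\bar\psi|\le\kappa\ \Longrightarrow\ \bar u=\min\{0,u_d+\bar y\}.\tag{3.8}$$

*Almost everywhere in $Q_+$,*

$$\bar u=0\iff|\bar\psi|\le\kappa.\tag{3.9}$$

*(ii) The control $\bar u$ vanishes identically if and only if $\kappa\ge K$.*

*(iii) The subgradient is given by*

$$\bar\lambda=\mathbb P\Big(-\frac{\bar\psi+\bar\mu_2}\kappa\Big)\ \text{ a.e. in }Q,\qquad\bar\lambda=\mathbb P\Big(-\frac{\bar\psi}\kappa\Big)\ \text{ a.e. in }Q_+.$$

*(iv) There is $\delta>0$, independent of $\kappa$, such that $Q_+=Q$ up to a null set whenever $\kappa\ge K-\delta$. If $|u_a|T\le u_d$, this holds for all $\kappa>0$.*

Assertion (b) of the introduction is the first implication in (3.8), and (d) is contained in (ii). Assertion (c) follows from (3.9) and (iv). If $K>0$, its range of validity includes parameters for which $\bar u\ne0$.

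*Proof.* (i) and (iii). Write $w=\bar\psi+\bar\mu_2$. Since $u_a<0<u_b$, equality holds in (3.1) where $\bar u\ge0$, and $\bar\mu_1=0$ where $\bar u\le0$. This gives three cases:

$$\begin{array}{lll}
\bar u>0:&\bar\lambda=1,&w=-\kappa-\nu\bar u-\bar\mu_1<-\kappa,\\[2pt]
\bar u=0:&|\bar\lambda|\le1,&w=-\kappa\bar\lambda,\\[2pt]
\bar u<0:&\bar\lambda=-1,&w\ge\kappa-\nu\bar u>\kappa.
\end{array}$$

From them we read off (3.7) and the first formula in (iii). Because $\bar\psi\le w$, we also have $\bar\psi\le\kappa$ where $\bar u=0$, and $\bar\psi<-\kappa$ where $\bar u>0$.

At points of $Q_+$ with $\bar u\le0$, the mixed constraint is inactive, so $\bar\psi=w$. Hence on $Q_+$ the three cases give $\bar\psi<-\kappa$, $\bar\psi=-\kappa\bar\lambda$, and $\bar\psi>\kappa$, respectively. This proves (3.9) and the second formula in (iii).

Finally, let $|\bar\psi|\le\kappa$. Then the first case is excluded, so $\bar u\le\min\{0,u_d+\bar y\}$. Strict inequality would give $\bar\mu_2=0$ and, by the third case, $\bar\psi=w>\kappa$. This completes the proof of (3.8).

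(ii) Sufficiency is Lemma 2.1. Conversely, if $\bar u=0$, then $\bar y=0$ and $\bar\mu_2=0$. Thus $\bar\psi=-S^*y_Q$, and (3.7) gives $K\le\kappa$.

(iv) By (S1), we have $\bar y\ge-S\bar u_-$. Since $0\le\bar u_-\le|u_a|$, (S2) yields

$$\|S\bar u_-\|_\infty\le c_q\,|u_a|^{1-2/q}\,\|\bar u\|_2^{2/q}.$$

By Lemma 2.1, the right-hand side is less than $u_d$ once $(K-\kappa)_+$ is small enough. The last claim follows from $\bar y\ge Su_a=u_at>-|u_a|T$. ∎

**Remark 3.5.** By (3.1)–(3.2), we have

$$(\bar\psi+\nu\bar u+\kappa\bar\lambda)(u-\bar u)\ge0\qquad\text{whenever }u_a\le u\le\min\{u_b,u_d+\bar y\}.\tag{3.10}$$

This is the inequality from which sparsity is deduced in [5]. If $\bar\lambda$ is required only to belong to $\partial j(\bar u)$ and to satisfy (3.10), then $\bar\lambda=\mathbb P(-\bar\psi/\kappa)$ can also be arranged on the borderline set $\{u_d+\bar y=0\}$. At its points with $\bar u<0$, the formula already holds, since $\bar\mu_2=0$. At its points with $\bar u=0$, redefine $\bar\lambda$ by the formula. Then $\bar\psi\le\kappa$ gives $\bar\psi+\kappa\bar\lambda\le0$, while $u-\bar u\le0$. We do not claim that this redefinition preserves (3.1).

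## 4. A counterexample

We now show that assertions (e) and (f) of the introduction cannot be proved in all of $Q$.

**Example 4.1.** Let $\Omega$ be any bounded Lipschitz domain, and take

$$T=\nu=\kappa=1,\qquad u_a=-1,\qquad u_b=1,\qquad u_d=\tfrac12,\qquad y_Q=-32.$$

Assumption 3.1 holds, since $-1\le\frac12-t$. By (S3),

$$f(u)-f(0)=h(u)+32\iint_Q(1-t)\,u\,dx\,dt,\qquad h(u):=\tfrac12\|Su\|_2^2+\tfrac12\|u\|_2^2+\|u\|_1 .$$

Here $h\ge0$ and $h(-1)=\frac53|\Omega|$. For $v=\bar u+1$, the inequality $f(\bar u)\le f(-1)$ therefore gives

$$\iint_Q(1-t)\,v\,dx\,dt\le\frac5{96}|\Omega|.$$

Since $0\le v\le2$, we have $v\le4(1-t)v+2(4t-3)_+$, and thus $\iint_Qv\,dx\,dt\le(\frac5{24}+\frac14)|\Omega|=\frac{11}{24}|\Omega|$. Testing (1.2) with the constant $1$ yields

$$\int_\Omega\bar y(x,1)\,dx=\iint_Q\bar u\,dx\,dt\le-\frac{13}{24}|\Omega|<-u_d|\Omega|.$$

The function $t\mapsto\int_\Omega\bar y(x,t)\,dx$ is continuous. Consequently,

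$$E_\varepsilon=\{(x,t)\in Q:\ t>1-\varepsilon,\ u_d+\bar y(x,t)<0\}$$

has positive measure for every $\varepsilon>0$. On $E_\varepsilon$, feasibility forces $\bar u<0$, and hence $\bar\lambda=-1$.

On the other hand, for any $\bar\mu_2\in L^\infty(Q)$, (S1) and (S3) give

$$|\bar\psi|\le\|\bar y-y_Q-\bar\mu_2\|_\infty\,(1-t).$$

So $|\bar\psi|<\kappa$ on $E_\varepsilon$ if $\varepsilon$ is small. Both (e) and (f) fail on this set, whichever bounded multipliers are chosen.

In the proof of [5, Theorem 3.8], the set $\{\bar u<0\}$ is treated by analogy with $\{\bar u>0\}$. That analogy breaks down where the upper end of the interval in (3.10) is negative.

## 5. Four-sided constraints

Let $u_b<\infty$, fix a constant $u_c<0$, and add the constraint $u\ge u_c+Su$ to (P). The control $0$ remains feasible, so there is again a unique solution $\bar u$, with state $\bar y$.

**Theorem 5.1.** *Assume $u_a\le u_d+Su_a$ and $u_c+Su_b\le u_b$. Then there are $\bar\lambda\in\partial j(\bar u)$ and $\eta,\mu\in L^\infty(Q)$ such that*

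$$S^*(\bar y-y_Q-\mu)+\nu\bar u+\kappa\bar\lambda+\eta+\mu=0.$$

*The functions $\eta_+$, $\eta_-$, $\mu_+$, $\mu_-$ vanish where $\bar u<u_b$, $\bar u>u_a$, $\bar u<u_d+\bar y$, $\bar u>u_c+\bar y$, respectively.*

*Proof.* In the proof of Theorem 3.2, replace $|u_a|$ by $\max\{|u_a|,u_b\}$ in (3.4), and add $(m,(u_c+Su-u)_+)$ to $F$. Then (3.5) holds with $\mu=\mu'-\mu''$, where $\mu'$ and $\mu''$ satisfy (2.1) for $z=\hat u-S\hat u-u_d$ and $z=u_c+S\hat u-\hat u$, respectively. In particular, $|\mu|\le m$. Since $u_c<u_d$, we have $\mu=m$ where the upper mixed constraint is violated, and $\mu=-m$ where the lower one is violated.

Estimate (3.6) now holds on both sides, $|p|\le m-1$. The upper mixed constraint follows as before. For the lower one, (3.5) gives $\mu\ge-p>-m$ where $\hat u<u_b$, while $u_c+S\hat u\le u_c+Su_b\le\hat u$ where $\hat u=u_b$.

Thus $\hat u$ is feasible, and so $\hat u=\bar u$. Take $\bar\lambda=\lambda$ and $\eta=-p-\mu$. The complementarity relations follow from (3.5) and (2.1). ∎
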